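# WEIGHTED RESOLVANTS OF TYPED FEATURE STRUCTURES: A TRICHOTOMY FOR FINITE SIGNATURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under the closed world semantics, a typed feature structure is equivalent to the disjunction of its resolvants, and these may be exponentially many. Suppose that a feature structure, possibly cyclic, is given with a weight or a cost for each species at each state. For every fixed finite signature, I classify the complexity of summing over the resolvants and of finding a cheapest resolvant. Either both problems take polynomial time, or optimisation takes polynomial time and summation is #P-hard, or optimisation is NP-hard and summation is #P-hard. Two decidable properties of the signature separate the cases.

## 1. INTRODUCTION

[King 1994] interprets the typed feature structures of [Carpenter 1992] as descriptions, and reduces their meaning to their *resolvants*, the well-typed assignments of maximally specific types to their states. King's algorithm lists the resolvants by exhaustive search, and the Troll system computes with the resulting sets [Gerdemann and King 1994]. Often, however, one wants only the number of resolvants, their total probability, or the preferred one. In this paper, I ask which signatures let such questions be answered without the list.

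I call the weighted summation problem SUM and the minimum cost problem BEST. In both, the signature is finite and fixed, and the weights or costs belong to the input. I define what it is for a signature to be *tangled* and to be *twisted*, and prove the following.

| Signature | SUM | BEST |
|---|---|---|
| not tangled | polynomial time | polynomial time |
| tangled, not twisted | #P-hard | polynomial time |
| twisted | #P-hard | NP-hard |

The algorithms allow arbitrary structure sharing and arbitrary cycles, while the hardness results need no cycles. I do not classify unweighted satisfiability, which can be easy even for a twisted signature.

Closed world satisfiability is NP-complete in general (see [Carpenter and King 1995] and [Penn 2001]). The closest classifications concern constraint satisfaction: [Takhanov 2010], [Hell and Rafiey 2012] and [Kolmogorov and Živný 2013] for costs, and [Bulatov and Grohe 2005] and [Cai, Chen and Lu 2016] for weights. These allow any constraint to be placed on any variables. In a feature structure, each attribute has at most one value at each state, and each state must be reachable from a root. Section 2 shows that this moves the boundary of tractability. Nor is a classification assured: for a related problem in description logic, functional attributes destroy the dichotomy and make tractability undecidable, unless P = NP [Lutz and Wolter 2017].

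The principal new steps, propositions 12 and 16, deal with the root and with the functionality of attributes. I borrow the comparison of ordered pairs of values from the cited work on costs, and blocks of rank one from the cited work on weights. The passage from tournaments to linear orders is an idea of [Cohen, Cooper and Jeavons 2008], though I give a direct argument.

## 2. TANGLES AND TWISTS

I first recall what I need from [King 1994].

**Definition 1.** *A finite signature consists of a finite partial order $\langle T,\preceq\rangle$ of types, a finite set $A$ of attributes, and a partial function $\mathfrak F$ from $T\times A$ to $T$ such that, if $\mathfrak F(\tau,\alpha)$ is defined and $\tau\preceq\tau'$, then $\mathfrak F(\tau',\alpha)$ is defined and $\mathfrak F(\tau,\alpha)\preceq\mathfrak F(\tau',\alpha)$.*

I fix a finite signature $\Sigma$. Constants and degrees of polynomials may depend on it. The maximal types are the *species*, and $S$ is the set of species. For species $\sigma,\sigma'$, I write $\sigma\to_\alpha\sigma'$ iff $\mathfrak F(\sigma,\alpha)$ is defined and $\mathfrak F(\sigma,\alpha)\preceq\sigma'$.

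**Definition 2.** *A frame consists of a finite set $Q$ of states, a partial function $\delta$ from $Q\times A$ to $Q$, and a function $\theta$ from $Q$ to $T$. It has an $\alpha$-edge from $q$ to $\delta(q,\alpha)$ whenever the latter is defined. A feature structure is a frame with a root from which every state is reachable. A function $\rho$ from $Q$ to $S$ is a resolvant of a frame iff*

- *$\theta(q)\preceq\rho(q)$ for each state $q$, and*
- *$\rho(q)\to_\alpha\rho(q')$ for each $\alpha$-edge from $q$ to $q'$.*

Thus I identify a resolvant with its output function. Every finite signature is rational in King's sense, so a feature structure is satisfiable iff it has a resolvant.

**Definition 3.** *SUM is the problem of computing $\sum_\rho\prod_q w(q,\rho(q))$ from a feature structure and nonnegative integers $w(q,\sigma)$. BEST is the problem of computing $\min_\rho\sum_q c(q,\rho(q))$ from a feature structure and integers $c(q,\sigma)$. In both, $\rho$ ranges over the resolvants.*

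Numbers are written in binary, an empty minimum is $\infty$, and hardness refers to polynomial time Turing reductions. The obstacles to tractability are frames that can be copied into one feature structure as often as desired.

**Definition 4.** *A bridge is a frame whose underlying undirected multigraph is a tree, with pairwise distinct states $u,v$ (the ends), $h_1,\ldots,h_k$ (the heads) and $f_1,\ldots,f_k$ (the feet), such that*

- *no edge enters a head, and no edge leaves a foot or an end,*
- *each state is reachable from some head,*
- *$f_i$, and no other foot, is reachable from $h_i$,*
- *$\theta(h_i)=\theta(f_i)$ is a species, and*
- *$\theta(h_1),\ldots,\theta(h_k)$ all occur in one resolvant of one feature structure.*

*The deck of the bridge is the undirected path from $u$ to $v$.*

**Definition 5.** *Resolvants $\rho_1,\rho_2$ of a bridge are coupled iff, for each $\alpha$-edge from $q$ to $q'$ on the deck, at least one of $\rho_1(q)\to_\alpha\rho_2(q')$ and $\rho_2(q)\to_\alpha\rho_1(q')$ fails.*

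*$\Sigma$ is tangled iff some bridge has resolvants $\rho_1,\rho_2,\rho_3$ such that $\rho_1,\rho_2$ are coupled, $\rho_3(u)=\rho_1(u)$ and $\rho_3(v)=\rho_2(v)$.*

*$\Sigma$ is twisted iff these can be chosen so that also $\rho_1(u)=\rho_2(v)$ and $\rho_2(u)=\rho_1(v)$.*

Coupled resolvants differ at every state of the deck.

All three cases occur. In the following examples the attributes are $\alpha$ and $\beta$, and each nonempty set of species is a type.

1. Take species $a_1,a_2,a_3,b_1,b_2,b_3$. Allow exactly $a_i\to_\alpha a_j$ and $b_i\to_\beta b_j$ for $i\ne j$, and $a_i\to_\beta a_j$ and $b_i\to_\alpha b_j$ for all $i,j$. Every deck has a state left by two deck edges. So one of two coupled resolvants uses only $a$'s, the other uses only $b$'s, and no $\rho_3$ exists. This signature is not tangled, although $\to_\alpha$ as an unrestricted constraint expresses 3-colouring.
2. Take species $+$ and $-$, and forbid only $+\to-$, for both attributes. Consider the bridge with $\alpha$-edges $hf,xu,yv$ and $\beta$-edges $hx,xy$, where $h$ and $f$ have type $-$ and the other states have type $\{+,-\}$. The two constant labellings of its deck are coupled, and $\rho_3$ can give $+$ to $u$ alone. On any bridge, coupled resolvants are constant along the deck. So this signature is tangled but not twisted.
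3. Forbid only $+\to+$ instead. On the same deck, the two alternating labellings and the constant labelling $-$ show that this signature is twisted. Its satisfiability problem is a case of 2-SAT.

**Proposition 6.** *It is decidable whether a given finite signature is tangled, and whether it is twisted.*

**Proof.** A set of species occurs in a resolvant of a feature structure iff it occurs in a resolvant of a tree shaped one, since we may keep only a spanning tree. This condition asserts the existence of a finite labelled tree with a monadic second order property. Once the sets that satisfy it are known, so does each condition of definition 5. Such assertions are decidable [Thatcher and Wright 1968]. ∎

## 3. HARD SIGNATURES

The heads and feet of a bridge let its copies be strung together below a single root, leaving the ends free to represent a graph.

**Lemma 7.** *Fix a bridge. Given a loopless directed multigraph $H$ with no isolated vertices, and a type for each vertex, one can build in polynomial time an acyclic feature structure such that*

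- *it contains one copy of the bridge for each edge of $H$, with $u,v$ replaced by the endpoints of that edge,*
- *each of its other states has a species as its type, and*
- *each edge outside the copies joins states whose types are species $\sigma,\sigma'$ with $\sigma\to_\alpha\sigma'$, where $\alpha$ is its attribute.*

**Proof.** Fix a tree shaped feature structure, typed by a resolvant, with states $t_1,\ldots,t_k$ of types $\theta(h_1),\ldots,\theta(h_k)$. For each state $t$ among the $t_i$, list the pairs $(h_i,f_i)$ with $t_i=t$, over all copies. Replace $t$ by a chain in which each listed foot is identified with the next listed head. The first head inherits the edge into $t$, or becomes the root. The last foot inherits the edges out of $t$.

No edge of the bridge leaves a foot or an end, so attributes remain functional. Every head, and hence every state, is reachable. A directed path that enters a copy at $h_i$ can leave it only at $f_i$, which lies further down the expanded tree. So there is no cycle. ∎

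**Proposition 8.** *If $\Sigma$ is tangled then SUM is #P-hard, even for acyclic feature structures with weights 0 and 1.*

**Proof.** Take a bridge and $\rho_1,\rho_2,\rho_3$ as in definition 5, with deck $u=q_0,\ldots,q_n=v$. Call $\rho_1(q_i)$ and $\rho_2(q_i)$ the *rails* at $q_i$. I use weights 0 and 1 to permit certain species on the deck, and I permit all species off it. The subtrees off the deck contribute one factor for each deck state. This factor depends only on the species of that state, and is positive for the species given by $\rho_1,\rho_2,\rho_3$.

For $j,k\in\{1,2\}$, let $P_{jk}$ count the permitted resolvants that agree with $\rho_j$ at $u$ and with $\rho_k$ at $v$. I arrange that $P$ has a positive diagonal, a positive determinant and a positive entry off the diagonal.

If some deck edge allows a change of rail, permit only the rails. Then $P$ is a product of nonnegative triangular matrices with positive diagonals, one of which is not diagonal. This suffices.

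Otherwise $\rho_3$ avoids the rails on some nonempty interval $q_i,\ldots,q_j$ that can be entered from one rail at $q_{i-1}$ and left to the other rail at $q_{j+1}$. Choose such an interval of least length, and permit the rails and the species of $\rho_3$ on the interval. By minimality, a permitted resolvant that does not use all these extra species ends on the rail on which it begins. Those that use all of them contribute a nonnegative matrix $xy^{\mathsf T}$ with a positive entry off the diagonal. So $P=D+xy^{\mathsf T}$ with $D$ positive diagonal, and
$$\det P=(1+y^{\mathsf T}D^{-1}x)\det D>0 .$$

In both cases $K=PP^{\mathsf T}$ is symmetric, positive and nonsingular. For such a $2\times2$ matrix, computing $\sum_{\xi:V\to\{1,2\}}\prod_{pq\in E}K_{\xi(p)\xi(q)}$ from a loopless multigraph $(V,E)$ is #P-hard [Bulatov and Grohe 2005]. Set aside isolated vertices, subdivide each edge, and apply lemma 7 with the old vertices as $u$-ends and the new vertices as $v$-ends, typed accordingly. SUM then gives this quantity. ∎

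**Proposition 9.** *If $\Sigma$ is twisted then BEST is NP-hard, even for acyclic feature structures.*

**Proof.** Keep the notation above, with $a=\rho_1(u)=\rho_2(v)$ and $b=\rho_2(u)=\rho_1(v)$. Let $\varepsilon_i$ be $1$ if the step from $q_{i-1}$ to $q_i$ allows a change from rail 1 to rail 2, $-1$ if it allows the opposite change, and $0$ otherwise. For each $i$, charge $\varepsilon_i$ for rail 2 at $q_i$ and $-\varepsilon_i$ for rail 2 at $q_{i-1}$. Charge $n+1$ for each species off the rails at an inner deck state.

A resolvant that stays on the rails pays 1 for each change of rail, and one that leaves them at an inner state pays at least 1. Let $C(\sigma,\sigma')$ be the least cost with ends $\sigma,\sigma'$. Then $C(a,b)=C(b,a)=0$ and $C(b,b)\ge1$. Moreover $p=C(a,a)\ge1$ is finite, because of $\rho_3$.

Orient a graph $(V,E)$ without isolated vertices, and apply lemma 7, giving each vertex type $\theta(u)$. At each vertex $z$, exclude all species but $a$ and $b$ by a large cost, and charge a further $p\deg(z)-1$ for $b$. If $I$ is the set of vertices of species $b$, and $e(I)$ edges lie within $I$, then the least cost is
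$$p|E|-|I|+(p+C(b,b))\,e(I),$$
where $\infty\cdot0=0$. As $p+C(b,b)\ge2$, the minimum gives the size of a largest independent set. ∎

## 4. NETWORKS

Hardness needed many copies of a bridge, but a signature may permit only boundedly many independent copies of the states near a root. I therefore fix the species of a few states, and sort the rest into those that can be shared freely and those that cannot.

To treat both problems together, let $\oplus$ be $+$ for SUM and $\max$ for BEST. For BEST, a cost $c$ becomes the weight $2^{-c}$, stored by its exponent.

**Definition 10.** *A network is a finite loopless directed multigraph in which*

- *each node is a body node or a stem node,*
- *no edge goes from a body node to a stem node, and the stem nodes induce disjoint paths,*
- *each node $x$ has a list $L_x$ of at most $|S|$ values, each with a positive weight, and*
- *each edge $e$ between $x$ and $y$ has a nonnegative matrix $M_e$ indexed by $L_x\times L_y$.*

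*An assignment chooses a value from each list. Its weight is the product of the weights and entries that it selects, and it is a solution iff this weight is positive. The total of the network is the $\oplus$ of the weights of its solutions, or 0 if there are none.*

I read $M_e$ from either end of $e$. Thus each value at $x$ has a *row* at each edge at $x$, and the nonzero entries of the row give its *neighbours*. Two values are *alike at $e$* iff their rows at $e$ are proportional. To *rescale* is to divide a row by a positive number and multiply the weight of its value by that number.

A network is *arc consistent* iff its lists are nonempty and each value has a neighbour across each edge at its node. To *pin* a value is to delete the other values at its node, and then repeatedly delete values that lack a neighbour across some edge. A network is *singleton consistent* [Debruyne and Bessière 1997] iff it is arc consistent and no pinning empties a list. Either property can be enforced in polynomial time without losing a solution, unless a list becomes empty, in which case the total is 0.

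A *walk* may cross edges in either direction. It *turns* when it leaves a node by the edge by which it arrived. A *port* is a pair $(x,e)$ with $e$ an edge at $x$. It is *open* iff $x$ is a body node and $e$ points to $x$, and *closed* otherwise. A walk is *legal* iff it turns only at open ports. A *span* is a nonempty legal walk that begins and ends at open ports.

**Definition 11.** *A thread on a walk chooses a value for each visit to a node, so that consecutive values are neighbours. The pair $(a,b)$ is coupled with $(a',b')$ across $e$ iff*
$$M_e(a,a')\,M_e(b,b')>M_e(a,b')\,M_e(b,a').$$
*Two threads are coupled iff their values are coupled at each step.*

*A tangle is a triple of threads $t_1,t_2,t_3$ on one walk such that $t_1,t_2$ are coupled, and $t_3$ begins like $t_1$ and ends like $t_2$. It is a twist iff the walk is closed and each of $t_1,t_2$ ends with the value with which the other begins. A network is untangled (untwisted) iff no span carries a tangle (twist).*

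These two properties survive deleting values, changing weights and rescaling. In an arc consistent network, a thread on part of a walk extends to the whole walk, and two values are unalike at $e$ iff they are coupled with some pair across $e$. In a singleton consistent network, each closed walk at $x$ carries a thread from $a$ to $a$ for each $a\in L_x$.

**Proposition 12.** *An instance of SUM or BEST can be expressed in polynomial time as the $\oplus$ of polynomially many known multiples of totals of networks. Their entries are 0 and 1, and their weights are input weights. If $\Sigma$ is not tangled (not twisted) then they are untangled (untwisted).*

**Proof.** *Step 1: skeletons.* Call the strongly connected components of $S$ under the union of the relations $\to_\alpha$ *clans*. A clan *forks* iff one of its species has two distinct attributes that each lead to a species of the clan.

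Given a resolvant $\rho$, I explore the root. To explore a state $u$, record $\rho(u)$, and let $C$ be its clan. If $C$ forks, call $u$ a *fork state* and stop. Otherwise each state with species in $C$ has at most one edge to a state with species in $C$. Follow these edges from $u$ for as long as they lead to states not yet on the path, and call the path a *trunk*. Record its last state $v$ and the species of $v$ and of its children. Then explore each child of $v$ whose species is outside $C$. The whole record is the *skeleton* of $\rho$. The recursion has depth at most $|S|$, so boundedly many states are recorded.

There are therefore polynomially many candidate skeletons. In a candidate, take any fixed simple path from $u$ to $v$ as the trunk. Require that $v$ has species in $C$, and that each child of $v$ with species in $C$ lies on the trunk. If a resolvant gives $u$ and $v$ species in $C$, then it does so to every state on every directed path between them. Hence the resolvants that have the recorded species of a candidate are exactly those whose skeleton it is. So the candidates partition the resolvants.

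*Step 2: networks.* Fix a candidate. Discard it if two distinct trunk edges leave one state, since it then has no resolvants. A *side edge* is an edge that leaves a nonfinal state of a trunk and is not its trunk edge. The *body* is the set of states reachable, in zero or more steps, from a fork state or from the target of a side edge. By induction from the root, each state is in the body or on a trunk.

Branch further on the species of the first body state of each trunk, and of each state entered by two trunk edges. There are no more states of the latter kind than there are trunks, because the trunk edges form a graph of outdegree at most 1 whose sources begin trunks. Call a state *fixed* iff its species has now been chosen.

An unfixed state outside the body is entered by exactly one edge, which is a trunk edge. It is left by one trunk edge and otherwise by side edges. If its trunk edge enters the body then it enters a fixed state. So these states form disjoint paths, each within a trunk, and are joined to unfixed body states only by side edges. They are the stem nodes.

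Give each state the list of species of nonzero weight that respect its type, its loops and the choices made. Give each $\alpha$-edge the matrix of $\to_\alpha$. Enforce arc consistency, discarding the case if this fails. Loops and edges at fixed states now impose nothing. Remove them and the fixed states, retaining the product of the weights of the fixed states as a multiplier. The result is a network.

*Step 3: bridges.* Suppose that a span carries a tangle. Unfold the span into a path with a fresh state for each visit, keeping types, attributes and directions. Since the span is legal, this path is a frame. No edge leaves its two ends. I make it the deck of a bridge by adding fresh states.

- Each maximal run of stem states is a segment of a trunk, entered and left by side edges. Add a copy of the rest of that trunk.
- To each body state of the deck, add a copy of a directed path that reaches it from a fork state or through a side edge. In the second case, also copy a trunk that the side edge leaves at a nonfinal state.

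The result is a tree, so by the arc consistency of step 2 the three threads extend to resolvants of it. Type the copies of fixed states by their species.

The first and last species of a trunk lie in one clan. Prolong each copied trunk, by states typed by species, until its first species recurs. Its first state is a head and its last is a foot.

A copied fork state has a species $\sigma$ in a forking clan. Add a head of species $\sigma$, and a path from it to a species at which the clan forks. From there let one attribute lead on to a foot of species $\sigma$, and another to the copied fork state.

From a body state of the deck, only body states of the deck are reachable. So each head reaches only its own foot. By arc consistency, a spanning tree of the input has a resolvant that contains the species of all the fixed states. Thus we have a bridge, and $\Sigma$ is tangled. If the tangle is a twist then $\Sigma$ is twisted. ∎

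## 5. REDUCED NETWORKS

Proposition 12 controls only spans, and arbitrary walks may still behave badly. I now simplify a network until any illegal turn of two coupled threads can be replaced by a legal detour.

**Definition 13.** *Let $(x,e)$ be a closed port, and let $a,b\in L_x$ be distinct. Then $\{a,b\}$ escapes from $(x,e)$ iff some nonempty legal walk leaves $x$ by an edge other than $e$, ends at an open port, and carries coupled threads that begin with $a$ and $b$. Otherwise $\{a,b\}$ is stuck at $(x,e)$. A network is reduced iff it is singleton consistent and has no stuck pair.*

The first simplification is a weighted form of the merging in [Likitvivatanavong and Yap 2013]. Call distinct $a,b\in L_x$ *mergeable* iff they are alike at every edge, or at every edge but one edge $e$ with $(x,e)$ closed.

**Lemma 14.** *Mergeable values can be replaced by one value without changing the total. An untangled (untwisted) network remains so.*

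**Proof.** Rescale so that $a$ and $b$ have equal rows wherever they are alike. If they are alike everywhere, delete $b$ and give $a$ weight $w(a)\oplus w(b)$. Otherwise replace them by a value $m$ of weight 1, with their common rows at the other edges and with
$$M_e(m,\cdot)=w(a)M_e(a,\cdot)\oplus w(b)M_e(b,\cdot).$$
The total is unchanged.

Consider a tangle on a span of the new network. Since $(x,e)$ is closed, each visit to $x$ uses $e$ at most once, and a visit at an end of the span does not use $e$. At visits that do not use $e$, replace $m$ by $a$.

At a visit that uses $e$, at most one of the coupled threads has value $m$. If
$$M_e(m,v)M_e(d,v')>M_e(m,v')M_e(d,v),$$
then the same inequality holds with $a$ or with $b$ in place of $m$. Replace $m$ in that thread accordingly. In the third thread, replace $m$ by whichever of $a,b$ has the required neighbour. This gives a tangle in the old network, and a twist if we began with one. ∎

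Merging cannot remove differences that circulate round a directed cycle. The next lemma shows that this is the only remaining obstacle. A *ring* is a simple directed cycle with a set $Y_x\subseteq L_x$ of at least two values at each of its nodes, such that

- for each cycle edge from $y$ to $x$, every neighbour across it of a value in $Y_x$ lies in $Y_y$, and
- the values of $Y_x$ are alike at every edge at $x$ that is not on the cycle.

**Lemma 15.** *If a singleton consistent network has a stuck pair but no mergeable pair, then a ring can be found in polynomial time.*

**Proof.** Escape is a reachability question about ports and pairs, so the stuck pairs can be computed. For a closed port $(x,e)$, form the graph on $L_x$ whose edges are the pairs stuck there. Call each of its components with at least two values a *class at $(x,e)$*.

Let $Y$ be such a class. Since nothing is mergeable, its values are not all alike at some edge $f\ne e$. Take any such $f$, with other end $y$. Some stuck pair $\{a,b\}\subseteq Y$ is unalike at $f$. So $(y,f)$ is closed, and every pair coupled with $(a,b)$ across $f$ is stuck at $(y,f)$.

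In the rows of $a$ and $b$ at $f$, the nonzero columns fall into at least two proportionality classes, and any two nonproportional columns form a stuck pair. So the neighbours of $a$ and $b$ all lie in one class at $(y,f)$. This applies to each stuck pair in $Y$ that is unalike at $f$, while the values of a pair that is alike at $f$ have the same neighbours. As $Y$ is connected, all neighbours of $Y$ across $f$ lie in one class at $(y,f)$. Call it the *successor* of $Y$ across $f$. Its values are not all alike at $f$.

Every class has a successor. A successor of a class at a stem node is again at a stem node, since an edge from a stem node enters a body node by an open port. A forest has no infinite walk without turns, so no class lies at a stem node. Thus each class lies at a port $(x,e)$ with $x$ in the body and $e$ leaving $x$. Its values are alike at every other edge leaving $x$, because such an edge ends at an open port.

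Choose a nonempty strongly connected family $\mathcal Y$ of classes that is closed under successors. Let $Y\in\mathcal Y$ lie at $x$, and pin any $a\in Y$. Following successors, we see that each class in $\mathcal Y$ contains the remaining list at its node. In particular, each class of $\mathcal Y$ at $x$ contains $a$. Hence the classes of $\mathcal Y$ at $x$ are equal as sets. Each is a successor, so its port is given by the unique edge leaving $x$ at which this set is not all alike. Therefore $\mathcal Y$ has at most one class at each node.

A class at $(y,f)$ can succeed only a class at the other end of $f$, and only across $f$. So each class in $\mathcal Y$ is entered by exactly one successor arc from $\mathcal Y$, and these arcs form a single cycle. Each class thus has only one successor, and so is alike at every edge off the cycle. This is a ring. ∎

**Proposition 16.** *Suppose that either $\oplus$ is $\max$ and all positive data are integer powers of 2, or $\oplus$ is $+$, all data are integers and each value occurs in a solution. Then one can in polynomial time either find that the total is 0, or compute a reduced network with the same total. An untangled (untwisted) network remains so.*

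**Proof.** Repeat the following. Enforce singleton consistency. Merge a pair if possible. Otherwise, if some pair is stuck, find a ring by lemma 15 and contract it as below. Otherwise stop.

A solution that lies in one set $Y_x$ of a ring lies in all of them. Rescale so that the values in each $Y_x$ have equal rows at each edge off the cycle. Compute by dynamic programming the total $I$ of the cycle alone, with lists $Y_x$. Singleton consistency gives a solution of this cycle. Keep its values and delete the other values of the $Y_x$.

Each kept value now has just one neighbour across the cycle edge that enters its node. Rescale that entry to 1. Then give one kept value weight $I$ and the others weight 1. This preserves the total. It uses only deletions, rescalings and changes of weight, so it creates no tangle or twist.

Each round but the last deletes a value, so there are polynomially many rounds. It remains to bound the numbers. For $\max$, a round multiplies the largest absolute exponent by at most a polynomial factor, so exponents have polynomially many digits.

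For $+$, rescale only by dividing a row by the greatest common divisor of its entries, which makes alike rows equal. All data remain integers, and each value still occurs in a solution. So no weight exceeds the total $Z$. Entries grow only in merges, and a merge multiplies the largest entry by at most $2Z$. Again all numbers have polynomially many digits. ∎

## 6. TWO ALGORITHMS

I first treat BEST. An *orientation* of a network chooses one of $a\prec b$ and $b\prec a$ for any two distinct values at a node, so that if $a\prec b$ and $(a,b)$ is coupled with $(a',b')$, then $a'\prec b'$. The relation $\prec$ need not be transitive. For each edge $e$, it follows that
$$a\prec b\ \text{ and }\ a'\prec b'\quad\text{imply}\quad M_e(a,b')M_e(b,a')\le M_e(a,a')M_e(b,b').\tag{$*$}$$

**Lemma 17.** *A reduced untwisted network has an orientation, which can be computed in polynomial time.*

**Proof.** Form the graph whose vertices are the ordered pairs of distinct values at each node, and in which coupled pairs are adjacent. Reversing all pairs is an automorphism. It suffices to show that it maps no component to itself, for we may then choose one from each two components that it exchanges.

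Suppose that a closed walk $W$ at $x$ carries coupled threads from $(a,b)$ to $(b,a)$. Let $e$ be its first edge. Some walk $P$ from $x$ ends at an open port and carries coupled threads from $a$ and $b$: if $(x,e)$ is open, cross $e$ and return, and otherwise use an escape. Then $P^{-1}WP$ begins and ends at an open port, and carries coupled threads that exchange their initial values.

At each turn at a closed port, insert an escape of the two current values followed by its reverse. This gives a closed span with the same property. Singleton consistency supplies a third thread from the initial value of the first thread to itself. So we have a twist, which is a contradiction. ∎

Call $a,b,c$ a *triangle* iff $a\prec b\prec c\prec a$.

**Lemma 18.** *In an arc consistent oriented network, suppose that two values of a triangle $a,b,c$ are unalike at $e$. Then $a,b,c$ have pairwise disjoint sets of neighbours across $e$, and any respective neighbours form a triangle.*

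**Proof.** By rotation, let $(a,b)$ be coupled with $(a',b')$. For each value $z$ that has $a'$ or $b'$ as a neighbour, put $r(z)=M_e(z,b')/M_e(z,a')\in[0,\infty]$. Then $r(a)<r(b)$. If $r(c)$ were defined, $(*)$ would give $r(b)\le r(c)\le r(a)$. So neither $a'$ nor $b'$ is a neighbour of $c$.

For each neighbour $c'$ of $c$, it follows that $(b,c)$ is coupled with $(b',c')$, and $(c,a)$ with $(c',a')$. The first argument, applied to these couplings, shows that $c'$ is a neighbour of neither $a$ nor $b$. By rotation, all three sets of neighbours are disjoint. Respective neighbours are therefore pairwise coupled with $a,b,c$, and so form a triangle. ∎

**Proposition 19.** *If $\oplus$ is $\max$, the total of an untwisted network whose positive data are integer powers of 2 can be computed in polynomial time.*

**Proof.** Reduce and orient the network. The following procedure then works on any oriented network.

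Enforce singleton consistency. If no triangle remains, then each $\prec$ is a linear order, and $(*)$ says that each $-\log_2M_e$ is submodular. A sum of unary functions and binary submodular functions on finite chains, with infinite values allowed, can be minimised in polynomial time by a minimum cut [Cohen, Cooper, Jeavons and Krokhin 2004]. This gives the total.

Otherwise let $a,b,c$ be a triangle at $x$. Call a walk from $x$ *good* iff it carries coupled threads from $a$ and $b$. I claim that, on a good walk, *any* threads from $a,b,c$ are pairwise coupled and end in a triangle.

This is clear for the empty walk. Suppose that it holds for a walk, that the possible final values form the sets $A',B',C'$, and that the walk remains good when extended by $e$. Then some $a'\in A'$ and $b'\in B'$ are unalike at $e$. Take any $a''\in A'$, $b''\in B'$ and $c''\in C'$, and apply lemma 18 successively to
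$$(a',b',c''),\qquad(a'',b',c''),\qquad(a'',b'',c'').$$
The last triple has disjoint sets of neighbours across $e$, which proves the claim.

Let $N'$ consist of $x$ and the nodes and edges on good walks. Let $A_y$ and $B_y$ be the lists obtained in the whole network by pinning $a$ and by pinning $b$. For $y$ in $N'$, take $a'\in A_y$ and $b'\in B_y$. Along a good walk to $y$ there are threads from $a$ to $a'$ and from $b$ to $b'$, and they are coupled by the claim. So $a'\ne b'$, and each edge at which they are unalike belongs to $N'$. Hence $A_y$ and $B_y$ are disjoint and nonempty, and all of $A_y\cup B_y$ is alike at each edge outside $N'$. Rescale to make these rows equal.

Recursively compute the totals $I_a$ and $I_b$ of $N'$ with lists $A_y$ and with lists $B_y$. Suppose that $I_a\ge I_b$. A solution with value $b$ at $x$ lies in the lists $B_y$. Replacing its part on $N'$ by a best solution in the lists $A_y$ does not lower its weight. So $b$ may be deleted. If $I_a<I_b$, delete $a$ instead. Then start again.

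Each invocation makes linearly many recursive calls, and each call lowers the maximum list size. The depth is thus at most $|S|$, and the time is polynomial. ∎

I now treat SUM. Call a network *plain* iff no nonempty walk without turns carries a tangle. A reduced untangled network is plain. For, given a tangle on such a walk, extend the walk by an escape at each end that lies at a closed port. Let the third thread follow the first on the initial extension and the second on the final extension. This gives a tangle on a span.

In an arc consistent plain network, two rows that are not proportional have no common neighbour. Otherwise a common column would belong to a nonsingular $2\times2$ submatrix, and so give a tangle on one edge. The nonzero entries of each matrix therefore form rectangular *blocks* of rank one, with disjoint rows and disjoint columns. Two threads are coupled iff they use different blocks at every step.

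**Lemma 20.** *Let a network be plain, arc consistent and connected, with at least one edge and with at least two blocks on every edge. Then pinning any value shrinks every list.*

**Proof.** I show by induction on $n$ that each thread $t$ on a path $e_1,\ldots,e_n$ is coupled with some thread. This is clear for $n=1$.

For $n>1$, take a thread $t'$ that is coupled with $t$ on the first $n-1$ edges. If they use different blocks of $e_n$, we are done. Otherwise take a thread $t''$ that uses another block of $e_n$. If $t''$ is not coupled with $t$, let $i<n$ be the last index at which $t''$ shares a block with $t$ or $t'$. Call that thread $s$, and the other $s'$.

On $e_i,\ldots,e_n$, the threads $t''$ and $s'$ are coupled. A third thread can begin like $t''$, join $s$ across $e_i$, follow $s$, and join $s'$ across $e_n$. This is a tangle. So $t''$ is coupled with $t$ after all.

Now pin $a$ at $x$. The list at $x$ shrinks, since it had at least two values. For another node $y$, take a path from $x$ to $y$, a thread from $a$, and a thread coupled with it that ends in $d$. As the network is plain, no thread on the path leads from $a$ to $d$. So pinning deletes $d$. ∎

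**Proposition 21.** *If $\oplus$ is $+$, the total of an untangled network with entries 0 and 1 and integer weights can be computed in polynomial time.*

**Proof.** The network is untwisted. So proposition 19, applied with unit weights and one value pinned, tells which values occur in solutions. Delete the others and apply proposition 16. Unless the total is 0, the result is plain, and it remains plain when values or edges are deleted.

Now proceed recursively. Enforce arc consistency. A matrix with only one block is the product of a column and a row, so absorb these into the weights and delete its edge. The total is the product of the totals of the components. For an isolated node, add its weights. In any other component, pin each value of one node in turn and add the resulting totals.

By lemma 20 the recursion has depth at most $|S|$. At each level, each node is passed to at most $|S|$ calls. So the time is polynomial. ∎

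**Theorem 22.** *For each finite signature $\Sigma$,*

- *if $\Sigma$ is not tangled then SUM and BEST can be solved in polynomial time,*
- *if $\Sigma$ is tangled but not twisted then BEST can be solved in polynomial time and SUM is #P-hard, and*
- *if $\Sigma$ is twisted then BEST is NP-hard and SUM is #P-hard.*

*The algorithms apply to all feature structures, hardness holds already for acyclic ones, and it is decidable which case applies.*

**Proof.** Propositions 12, 19 and 21 give the algorithms. Propositions 8 and 9 give hardness, since a twisted signature is tangled. Proposition 6 gives decidability. ∎

**Corollary 23.** *Suppose that each nonempty set of species of the finite signature $\Sigma$ equals $\{\sigma\in S\mid\tau\preceq\sigma\}$ for some type $\tau$. Then counting the resolvants of a feature structure takes polynomial time if $\Sigma$ is not tangled, and is #P-complete otherwise.*

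**Proof.** Counting lies in #P and is SUM with unit weights. The weights 0 and 1 of proposition 8 can be expressed by types. ∎

Since species are types, the algorithms can be rerun while the species of the states are fixed one at a time. For a signature that is not twisted, this decides satisfiability and produces a cheapest resolvant in polynomial time. For a signature that is not tangled, it also produces the $i$-th resolvant in lexicographic order from $i$ written in binary. Over such a signature, a system like Troll can have polynomial time access to every entry of King's list, even after further unifications, without ever building the list.

## References

[Bulatov and Grohe 2005] Andrei Bulatov and Martin Grohe. *The complexity of partition functions*. Theoretical Computer Science 348. 2005.

[Cai, Chen and Lu 2016] Jin-Yi Cai, Xi Chen and Pinyan Lu. *Nonnegative weighted #CSP: an effective complexity dichotomy*. SIAM Journal on Computing 45. 2016. arXiv:1012.5659.

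[Carpenter 1992] Bob Carpenter. *The logic of typed feature structures*. Cambridge University Press. 1992.

[Carpenter and King 1995] Bob Carpenter and Paul John King. *The complexity of closed world reasoning in constraint-based grammar theories*. Fourth Meeting on the Mathematics of Language. 1995.

[Cohen, Cooper and Jeavons 2008] David Cohen, Martin Cooper and Peter Jeavons. *Generalising submodularity and Horn clauses: tractable optimization problems defined by tournament pair multimorphisms*. Theoretical Computer Science 401. 2008.

[Cohen, Cooper, Jeavons and Krokhin 2004] David Cohen, Martin Cooper, Peter Jeavons and Andrei Krokhin. *A maximal tractable class of soft constraints*. Journal of Artificial Intelligence Research 22. 2004.

[Debruyne and Bessière 1997] Romuald Debruyne and Christian Bessière. *Some practicable filtering techniques for the constraint satisfaction problem*. Proceedings of IJCAI. 1997.

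[Gerdemann and King 1994] Dale Gerdemann and Paul John King. *The correct and efficient implementation of appropriateness specifications for typed feature structures*. Proceedings of COLING. 1994. arXiv:cmp-lg/9408001.

[Hell and Rafiey 2012] Pavol Hell and Arash Rafiey. *The dichotomy of minimum cost homomorphism problems for digraphs*. SIAM Journal on Discrete Mathematics 26. 2012.

[King 1994] Paul John King. *Typed feature structures as descriptions*. Proceedings of COLING. 1994. arXiv:cmp-lg/9408003.

[Kolmogorov and Živný 2013] Vladimir Kolmogorov and Stanislav Živný. *The complexity of conservative valued CSPs*. Journal of the ACM 60. 2013.

[Likitvivatanavong and Yap 2013] Chavalit Likitvivatanavong and Roland Yap. *Eliminating redundancy in CSPs through merging and subsumption of domain values*. ACM SIGAPP Applied Computing Review 13. 2013.

[Lutz and Wolter 2017] Carsten Lutz and Frank Wolter. *The data complexity of description logic ontologies*. Logical Methods in Computer Science 13. 2017. arXiv:1611.02453.

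[Penn 2001] Gerald Penn. *Tractability and structural closures in attribute logic type signatures*. Proceedings of ACL, 418–425. 2001.

[Takhanov 2010] Rustem Takhanov. *A dichotomy theorem for the general minimum cost homomorphism problem*. Proceedings of STACS. 2010.

[Thatcher and Wright 1968] James Thatcher and Jesse Wright. *Generalized finite automata theory with an application to a decision problem of second-order logic*. Mathematical Systems Theory 2. 1968.
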